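# Limits of Approximate Bellman Value Decomposition for Any-Order Reach-Avoid Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpless et al. decompose the Value of $N$ any-order reach-avoid tasks into a graph of $2^N$ Values, and suggest smaller graphs as approximations. We study what such approximations can guarantee on finite deterministic systems. Consider $M$ Values, with $N^4\le M\le 2^N$, coupled by a local Bellman equation that is fixed before the system is known. **We prove that, from a state where all $N$ tasks are feasible, the best such equation guarantees $\Theta(\log M\cdot\log(2N/\log M))$ of them.** The impossibility bound holds for arbitrary real-valued updates, on systems with at most $M+1$ actions. When the tasks share a single safety constraint, the best guarantee is $\Theta(\sqrt{N\log M})$ for monotone or bounded-precision updates, and at most $O(N^{2/3}\log^{1/3}M)$ for arbitrary ones. Both tight rates are attained by explicit graphs of ordinary `Reach-Avoid` Values. Subgraphs of the exact undiscounted decomposition guarantee only $\Theta(\log M)$ tasks.

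## I. Introduction and Related Work

Sharpless, So, Hirsch, Herbert and Fan [1] compile a temporal logic (TL) specification into a decomposed Value graph (DVG), whose nodes obey simple Bellman equations. The compiler never sees the dynamics, so the graph can be used in model-free learning. Its main cost is size: $N$ tasks that may be done in any order produce $2^N$ nodes. The authors list this as their first limitation and leave approximation by subgraphs to future work.

This paper determines how much can be gained. We keep safety and the robustness margin intact, and relax only the number of completed tasks. Pruning turns out to be no better, up to a constant, than ignoring most of the tasks. Different graphs do better, and we prove matching limits for a class of Bellman equations much larger than DVGs.

**Value Decomposition.** The decomposition in [1] builds on the two-objective case [2]. It has since been equipped with optimal policies [3] and developed for two-player games [4]. These results are exact and do not trade size against completion. Lishkova et al. [5] keep several targets *individually* reachable, which differs from visiting them on one trajectory.

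**Succinctness and Lower Bounds.** The closest lower bounds are those of Wilke [6] and Adler and Immerman [7]. They show that expressing "some path visits all $N$ targets" in the branching-time logic CTL takes exponential size. Their bounds concern exact Boolean equivalence, whereas ours allow approximation and arbitrary real-valued updates. Deterministic streaming bounds for distinct elements [8] allow approximation, but concern a single path, for which $N$ bits suffice. Jukna and Seiwert [9] prove approximation limits for dynamic programs in the different model of tropical circuits.

**Planning and Sketching.** Given an explicit acyclic graph with one label per vertex, a path with $\mathrm{OPT}^{1-\varepsilon}$ distinct labels can be found in polynomial time [10]. Our limits therefore reflect the information carried by Bellman backups, and they need no complexity assumption. Our constructions borrow color coding [11], the monotone subsequence idea of Erdős and Szekeres [12], and the Flajolet–Martin sketch [13]. We store the sketch relative to a moving offset, as in [14], and count its updates, in the spirit of [15].

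## II. Contributions

For $N^4\le M\le 2^N$, and for Bellman equations fixed independently of the system, we prove the following.

1. For the specification of [1, Thm. 2], the best guarantee with $M$ Values is $\Theta(\log M\cdot\log(2N/\log M))$ tasks. No assumption on the update is needed (Thm. 1).
2. With a shared safety constraint, the best guarantee of monotone or $O(\log M)$-bit updates is $\Theta(\sqrt{N\log M})$ (Thm. 2). Arbitrary updates still need $2^{\Omega(N)}$ Values to guarantee any constant fraction of the tasks (Thm. 3).
3. Explicit DVGs attain both tight rates with no loss of robustness margin. With a shared constraint and polynomially many nodes, they guarantee order $\sqrt{N\log N}$ tasks, where undiscounted subgraphs guarantee order $\log N$ (Prop. 1).

## III. Preliminaries

A system has finite state and action sets and dynamics $x_{t+1}=f(x_t,a_t)$. An action sequence $\alpha$ generates a trajectory $\xi_x^\alpha$. An atomic proposition $\mathsf r$ holds where its predicate function $r$ is nonnegative. The robustness score $\rho$ interprets $\wedge$ and $\mathsf G$ as minima and $\vee$ as a maximum. As in [1], `Until` includes the arrival time:
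$$\rho[\mathsf a\,\mathsf U\,\mathsf b](\xi,t)=\max_{\tau\ge t}\min\Big\{\rho[\mathsf b](\xi,\tau),\ \min_{t\le t'\le\tau}\rho[\mathsf a](\xi,t')\Big\}.$$
The Value of a formula is $V^*[\varphi](x)=\max_\alpha\rho[\varphi](\xi_x^\alpha,0)$. We write $\mathsf v[\varphi]$ for the proposition with this predicate function.

For propositional $\mathsf a$ and $\mathsf b_i$, the rules of [1, Thm. 1] give
$$V^*\Big[\mathsf a\,\mathsf U\bigvee\nolimits_i(\mathsf b_i\wedge\varphi_i)\Big]=V^*\Big[\mathsf a\,\mathsf U\bigvee\nolimits_i(\mathsf b_i\wedge\mathsf v[\varphi_i])\Big].\tag{1}$$
Such a formula is thus one `Reach-Avoid` node whose children are the $\varphi_i$.

Throughout, $N\ge2$, $[N]=\{1,\dots,N\}$, and $\log$ has base 2. Maxima and inequalities between vectors are coordinatewise. The *density* of a family of $d$-subsets of $[N]$ is its size divided by $\binom Nd$.

## IV. Problem Formulation

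Task $i$ is the formula $\mathsf q_i\,\mathsf U\,\mathsf r_i$. For $S\subseteq[N]$, let
$$\mathsf p_S:=\bigwedge_{i\in S}(\mathsf q_i\,\mathsf U\,\mathsf r_i)\wedge\mathsf{Gq},\qquad \mathsf p_{\ge k}:=\bigvee_{|S|\ge k}\mathsf p_S .$$
The specification of [1, Thm. 2] is $\mathsf p:=\mathsf p_{[N]}$. In the *shared-constraint* case every $\mathsf q_i$ is $\top$, so that $\mathsf p=\bigwedge_i\mathsf{Fr}_i\wedge\mathsf{Gq}$. The *label* $\sigma(x)$ is the vector of all predicate values at $x$.

**Definition 1.** A *Bellman scheme* with $M$ Values is an equation
$$V(x)=\Phi\big(\sigma(x),V^+(x)\big),\qquad V_j^+(x):=\max_aV_j(f(x,a)),\tag{2}$$
where $V(x)\in\mathbb R^M$ and $\Phi$ is any function that does not depend on the system. The scheme is *monotone* if $\Phi$ is nondecreasing in $V^+$. It is *$B$-bit* if each coordinate of $\Phi$ takes at most $2^B$ values.

Any DVG built from the `Avoid`, `Reach-Avoid` and `Reach-Avoid-Loop` equations of [1], with negation applied only to predicates, is a monotone scheme. This holds with or without discounting: substitute for same-state children in topological order to obtain (2). Any update with 32-bit floating-point outputs, including a neural network, is a 32-bit scheme.

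Our hard examples avoid all questions of convergence. A state is *blank* if all $\mathsf r_i$ are false and all $\mathsf q_i$ and $\mathsf q$ are true. A system is *terminating* if its predicates are $\pm1$-valued, $\mathsf q$ holds everywhere, and it is acyclic apart from one absorbing blank state $\bot$. We regard the vector $v_\bot=V(\bot)$ as part of the scheme. Equation (2) then determines $V$ at all other states.

Let $\mathrm{opt}(x)$ be the largest number of tasks completed by one trajectory from $x$.

**Definition 2.** The *guarantee* of a scheme is
$$\kappa(\Phi):=\min\{\mathrm{opt}(b):\ V(b)=V(g),\ \mathrm{opt}(g)=N\},$$
where $g$ and $b$ range over states of terminating systems. The shared-constraint guarantee $\kappa_{\rm sh}(\Phi)\ge\kappa(\Phi)$ uses only systems in which all $\mathsf q_i$ always hold.

Thus $\kappa(\Phi)\le k$ means that the Values cannot tell a fully feasible state from one that permits at most $k$ tasks. Cor. 2 gives the consequence for policies. In the other direction, we construct DVGs whose root $\varphi$ satisfies
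$$V^*[\mathsf p]\le V^*[\varphi]\le V^*[\mathsf p_{\ge k}]\tag{3}$$
on every finite system, with arbitrary real predicates. Such a DVG has guarantee at least $k$.

## V. Pruning versus Merging

The exact DVG has a node for each $S\subseteq[N]$, with children $S\setminus\{i\}$. A *subgraph* retains some of these nodes and edges, with at least one child for every retained $S\neq\emptyset$. Its formulas are $\psi_\emptyset=\mathsf{Gq}$ and
$$\psi_S=\Big(\mathsf q\wedge\bigwedge\nolimits_{i\in S}\mathsf q_i\Big)\,\mathsf U\bigvee\nolimits_{i}\big(\mathsf r_i\wedge\psi_{S\setminus\{i\}}\big),$$
where the disjunction runs over retained edges. Solving $\lfloor\log M\rfloor$ of the tasks exactly and ignoring the others gives a subgraph with at most $M$ nodes. This is optimal among subgraphs up to a constant (proof in Appendix C).

**Proposition 1.** *The undiscounted Values of a subgraph with $M$ nodes have $\kappa_{\rm sh}\le4\log M+1$.*

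The difficulty is that each node commits to the exact set of tasks that remain. Our graphs instead merge tasks into *cells*, and ask for one task from each of several cells.

## VI. Results

We first present one tool for each direction, and then the main theorems. The lemmas are proved in the Appendix. Set
$$L:=\lceil2\log(4MN)\rceil .$$

### A. Decoys and Cell Graphs

We build terminating systems backward from $\bot$ with three operations.

- The *junction* $\langle Y\rangle$ is a new blank state whose successors are the states in $Y$.
- The *corridor* $R_D\,y$ passes through one state for each $i\in D$, in increasing order, and then enters $y$. The state for $i$ is blank except that $\mathsf r_i$ holds.
- The *hazard* $K_P\,y$ is a state with sole successor $y$. It is blank except that $\mathsf q_i$ fails for every $i\in P$.

By (2), the Values of a corridor or hazard depend on $y$ only through $V(y)$. Those of a junction depend only on $\max_{y\in Y}V(y)$.

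The *excess* $\mathrm{exc}(y,A)$ is the largest number of tasks outside $A$ completed by one trajectory from $y$. Directly from the definitions,
$$\begin{aligned}
\mathrm{exc}(y,A')&\le\mathrm{exc}(y,A)+|A\setminus A'|,&\quad \mathrm{exc}(\langle Y\rangle,A)&=\max_{y\in Y}\mathrm{exc}(y,A),\\
\mathrm{exc}(R_Dy,D)&=\mathrm{exc}(y,D),& \mathrm{exc}(K_Py,A)&=\mathrm{exc}(y,A\cup P).
\end{aligned}\tag{4}$$
In particular, $\mathrm{opt}(y)\le|A|+\mathrm{exc}(y,A)$.

The first lemma hides a state behind decoys whose tasks lie almost entirely in a prescribed set. This set may be disjoint from the tasks of the hidden state.

**Lemma 1 (Decoys).** *Fix a scheme with $M$ Values. Let $(y,A,A')$ be a random triple on a finite probability space, where $y$ is a state of a terminating system. Let $A$ and $A'$ be uniformly distributed subsets of $[N]$ of sizes $1\le d<d'$, with any joint law. Suppose that always $\mathrm{exc}(y,A)\le c$. Then there is a random nonempty set $Y$ of at most $M$ states such that*

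1. *always $\mathrm{exc}(\langle Y\rangle,A')\le c+L/\log(d'/d)$;*
2. *with probability greater than $1-1/N$, $\ V(y)\le\max_{y'\in Y}V(y')$.*

For the constructions, fix a set of cells and a family $\mathcal Z$ of sets of cells. Let $h$ map each task to a cell or to a discard symbol $*$. Put
$$\mathsf r_z:=\bigvee_{h(i)=z}\mathsf r_i,\qquad\mathsf q_Z:=\mathsf q\wedge\bigwedge_{h(i)\in Z}\mathsf q_i .$$

**Definition 3.** For $Z\in\mathcal Z$, let $\varphi^h_{Z,0}:=\mathsf{Gq}$ and
$$\varphi^h_{Z,c}:=\mathsf q_Z\ \mathsf U\bigvee_{z\in Z}\ \bigvee_{Z'\in\mathcal Z,\ Z'\subseteq Z\setminus\{z\}}\big(\mathsf r_z\wedge\varphi^h_{Z',c-1}\big).$$
Given a family $\mathcal H$ of maps and an integer $k\geq1$, the *cell graph* has root $\varphi:=\bigvee_{h\in\mathcal H}\bigvee_{Z\in\mathcal Z}\varphi^h_{Z,k}$.

Empty disjunctions are false, and nodes that become false are deleted. By (1), the cell graph is a DVG with at most $|\mathcal H||\mathcal Z|k+2$ Values. A node records which cells are still available and how many tasks are still owed.

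**Lemma 2 (Cell graphs).**

1. *The root $\varphi$ implies $\mathsf p_{\ge k}$.*
2. *Let a trajectory satisfy $\mathsf{Gq}$. Suppose there are $h\in\mathcal H$, times $\tau_1\le\dots\le\tau_k$, sets $Z_1,\dots,Z_{k+1}\in\mathcal Z$ and cells $z_c\in Z_c$ such that, for all $c\le k$: $Z_{c+1}\subseteq Z_c\setminus\{z_c\}$, $\mathsf r_{z_c}$ holds at $\tau_c$, and $\mathsf q_{Z_c}$ holds on $[0,\tau_c]$. Then the trajectory satisfies $\varphi$.*
3. *If $\mathsf p_{\ge m}$ implies $\varphi$, then $\rho[\mathsf p_{\ge m}]\le\rho[\varphi]\le\rho[\mathsf p_{\ge k}]$ on all trajectories of finite systems. The same inequalities hold for the Values.*

We use the standard pairwise independent maps. For $2^w\ge N$, identify $[N]$ with a subset of the field $\mathbb F_{2^w}$, and fix a map $\chi$ from the field to the cells and $*$. Let $\mathcal H$ consist of the $4^w$ maps $h(i)=\chi(\mu i+\nu)$. For uniform $(\mu,\nu)$, the variables $h(i)$ are pairwise independent. Their common law can be any law whose probabilities are multiples of $2^{-w}$.

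### B. Task-Specific Constraints

Our first main result concerns the full specification of [1, Thm. 2].

**Theorem 1.**

**(a)** *Every Bellman scheme with $M$ Values has*
$$\kappa(\Phi)\le3L\log(2+N/L),$$
*as witnessed by a system with at most $M+1$ actions.*

**(b)** *For every power of two $s\le N$, there is a cell graph with $O(N^36^s)$ Values that satisfies (3) with*
$$k=\Big\lceil\frac s{40}\ln\Big(1+\frac Ns\Big)\Big\rceil .$$

*Proof of (a).* The successful trajectory will complete blocks of tasks of growing size. After each block it crosses a hazard for all tasks done so far. The decoys offer mostly those same tasks, so they add almost nothing.

We may assume $N>2L$, since $\kappa\le N$ always. Define $n_1=2L$ and
$$n_{l+1}=\min\{N,\ n_l+\lfloor n_l/2\rfloor\},$$
stopping at $n_T=N$. For $n\ge8$ we have $n+\lfloor n/2\rfloor\ge\sqrt2\,n$. Hence $N>n_{T-1}\ge2L\cdot2^{(T-2)/2}$, which gives $T<2\log(N/L)$.

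Order $[N]$ uniformly at random. Let $P_l$ be the first $n_l$ elements, let $P_0=\emptyset$, and let $D_l=P_l\setminus P_{l-1}$. We construct random states $g_l$ and $b_l$ such that always
$$\mathrm{exc}(b_l,D_l)\le(T-l)L.\tag{5}$$
Start with $g_T=b_T=R_{D_T}\bot$. For $l<T$, apply Lem. 1 to $(b_{l+1},D_{l+1},P_l)$ to obtain $Y_l$, and set
$$b_l:=R_{D_l}K_{P_l}\langle Y_l\rangle,\qquad g_l:=R_{D_l}K_{P_l}\langle Y_l\cup\{g_{l+1}\}\rangle .$$
Since $|P_l|\ge2|D_{l+1}|$, Lem. 1 and (4) give (5).

There are fewer than $N$ applications of the lemma, so in some outcome all their inequalities $V(b_{l+1})\le\max_{y\in Y_l}V(y)$ hold. Fix such an outcome. If $V(g_{l+1})=V(b_{l+1})$, then adding $g_{l+1}$ to $Y_l$ leaves the maximum unchanged, so $V(g_l)=V(b_l)$. By induction, $V(g_1)=V(b_1)$.

The trajectory through $g_1,\dots,g_T$ visits each $D_l$ before meeting any hazard for its elements. Thus $\mathrm{opt}(g_1)=N$. By (5) and $N/L>2$,
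$$\mathrm{opt}(b_1)\le2L+(T-1)L<L+2L\log(N/L)\le3L\log(N/L).\qquad\blacksquare$$

*Proof of (b).* Let $2^w$ be the least power of two that is at least $10N$, and let $2^T=2^w/s$. The cells are the pairs $(l,u)\in[T]\times[s]$, where $l$ is the *row*. Choose $\chi$ so that $\Pr[h(i)=(l,u)]=2^{-l}/s$, and assign the remaining probability to $*$.

For a set $E$ of cells and $j\in[T+1]$, define
$$\mathrm{wt}_j(E):=\sum_{(l,u)\in E,\ l\ge j}(l-j+1),\qquad Z(j,E):=\{(l,u):l\ge j\}\setminus E .$$
Let $\mathcal Z$ consist of all $Z(j,E)$ with $\mathrm{wt}_j(E)\le s$. For fixed $j$, only the part of $E$ in rows $\geq j$ matters. Summing over sets $E$ in those rows bounds the number of choices by
$$\sum_E2^{s-\mathrm{wt}_j(E)}\le2^s\prod_{n\ge1}(1+2^{-n})^s\le(2e)^s\le6^s .$$
Also $|\mathcal H|\le400N^2$ and $(T+1)k=O(s\log^2(2N/s))=O(N)$. The graph therefore has $O(N^36^s)$ Values.

By Lem. 2, it remains to show that $\mathsf p$ implies $\varphi$. Take a trajectory satisfying $\mathsf p$, and list the tasks as $i_1,\dots,i_N$ with completion times $\tau_1\le\dots\le\tau_N$. For $n\le N+1$, let $E_n$ be the set of cells among $h(i_1),\dots,h(i_{n-1})$. Let $j_n$ be the least $j$ with $\mathrm{wt}_j(E_n)\le s$, and put $Z^n:=Z(j_n,E_n)\in\mathcal Z$.

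Both $E_n$ and $j_n$ are nondecreasing in $n$, so $Z^{n+1}\subseteq Z^n\setminus\{h(i_n)\}$. Every task mapped into $Z^n$ is among $i_n,\dots,i_N$, so $\mathsf q_{Z^n}$ holds on $[0,\tau_n]$. Call $n$ *useful* if $h(i_n)\in Z^n$. Any $k$ useful indices, with their sets $Z^n$ followed by $\emptyset\in\mathcal Z$, meet the conditions of Lem. 2(2).

We now count useful indices for random $h$. Fix $n$, let $\bar n=\max\{n,s\}$, and choose $l\in[T]$ with
$$10\bar n/s\le2^l<20\bar n/s .$$
Condition on $h(i_n)=(l,u)$. By pairwise independence, the conditional law satisfies
$$\mathbb E\,\mathrm{wt}_l(E_n)\le n\sum_{l'\ge l}(l'-l+1)2^{-l'}\le4n2^{-l},\qquad\Pr[(l,u)\in E_n]\le n2^{-l}/s .$$
The index $n$ is useful unless $\mathrm{wt}_l(E_n)>s$ or $(l,u)\in E_n$. By Markov's inequality, these events have total conditional probability at most $5n2^{-l}/s\le1/2$.

Row $l$ has probability $2^{-l}>s/(20\bar n)$, so $n$ is useful with probability at least $s/(40\bar n)$. Since $\bar n\le n+s-1$, the expected number of useful indices is at least
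$$\frac s{40}\sum_{n=1}^N\frac1{n+s-1}\ge\frac s{40}\ln\Big(1+\frac Ns\Big).$$
Some $h\in\mathcal H$ therefore has at least $k$ useful indices. $\blacksquare$

In particular, polynomially many Values can guarantee order $\log^2N$ tasks and no more, even if each Value encodes an unlimited amount of information.

### C. A Shared Constraint

The hazards above exploit the fact that each task has its own constraint. Without them, much more is achievable.

**Theorem 2.** *Consider the shared-constraint case.*

**(a)** *Every monotone scheme with $M$ Values has $\kappa_{\rm sh}(\Phi)\le4\sqrt{NL}$. Every $B$-bit scheme with $M$ Values has $\kappa_{\rm sh}(\Phi)\le4\sqrt{N(L+2B)}$. The witnessing systems have $O(MN)$ states and at most $M+1$ actions.*

**(b)** *Let $s\le m\le N$, with $s$ a power of two. There is a cell graph with at most $4N^32^s+2$ Values and $k\ge\frac14\sqrt{ms}$ such that, on every finite system,*
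$$V^*[\mathsf p_{\ge m}]\le V^*[\varphi]\le V^*[\mathsf p_{\ge k}].$$

*Proof of (a).* Here we fix thresholds for all junctions first. This lets us draw all decoys from nearly the same small set of targets.

Put $W=M$ in the monotone case and $W=2^BM$ in the $B$-bit case. Let $\delta=1/(2WN)$ and $\Lambda=\lceil2\log(4WN)\rceil$, which equals $L$ or $L+2B$ respectively. We may assume $N>16\Lambda$. Set $d=\lceil\sqrt{N\Lambda/2}\,\rceil$ and $T=\lceil N/d\rceil$, so that $2d\le N$.

Write $\Phi_D(v)$ for $V(R_Dy)$ when $V(y)=v$, and $J$ for the update at a blank state.

*Step 1: thresholds.* Start with $v_{T+1}=v_\bot$. For $l=T,\dots,1$, we choose $\theta_l\in\mathbb R^M$ and families $\mathcal G_l,\mathcal F_{l,1},\dots,\mathcal F_{l,M}$ of $d$-sets, and then put $v_l=J(\theta_l)$. We require that:

- $\mathcal G_l$ has density at least $1-W\delta$, and $\Phi_D(v_{l+1})\le\theta_l$ for $D\in\mathcal G_l$;
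- $\mathcal F_{l,j}$ has density at least $\delta$, and $\Phi_D(v_{l+1})_j\ge\theta_{l,j}$ for $D\in\mathcal F_{l,j}$;
- in the $B$-bit case, $\mathcal F_{l,j}\subseteq\mathcal G_l$.

In the monotone case, let $\theta_{l,j}$ be the largest number that $\Phi_D(v_{l+1})_j$ reaches or exceeds on a family of density at least $\delta$. Let $\mathcal F_{l,j}$ be that family. The threshold is strictly exceeded with density less than $\delta$, so we may take $\mathcal G_l=\{D:\Phi_D(v_{l+1})\le\theta_l\}$.

In the $B$-bit case, begin with all $d$-sets. Whenever the remaining sets that maximize some coordinate of $\Phi_D(v_{l+1})$ have density less than $\delta$, delete them. Each deletion permanently eliminates one value of one coordinate. There are thus at most $W$ deletions, of total density at most $W\delta<1$. Let $\mathcal G_l$ be what remains, $\theta_l$ the coordinatewise maximum on $\mathcal G_l$, and $\mathcal F_{l,j}$ the maximizers of coordinate $j$ in $\mathcal G_l$.

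*Step 2: corridors.* Fix a cover of $[N]$ by $T$ sets of size $d$, and permute $[N]$ at random. Since $TW\delta\le1/2$, some resulting cover $D_1,\dots,D_T$ has $D_l\in\mathcal G_l$ for every $l$.

By Lem. 3 in Appendix A, the $2d$-sets $A$ with $|D\setminus A|\ge\Lambda$ for all $D\in\mathcal F_{l,j}$ have density at most $4\cdot2^{-\Lambda}/\delta\le\delta$. Since $MT\delta\le1/2$, there are a single $2d$-set $A$ and members $D_{l,j}\in\mathcal F_{l,j}$ such that
$$|D_{l,j}\setminus A|<\Lambda\quad\text{for all }l,j.$$
Define $b_{T+1}=\bot$ and $b_l=\langle Y_l\rangle$, where $Y_l=\{R_{D_{l,j}}b_{l+1}:j\in[M]\}$. A trajectory uses one corridor per stage, so
$$\mathrm{opt}(b_1)\le2d+T\Lambda\le2\sqrt{2N\Lambda}+\Lambda+2\le4\sqrt{N\Lambda}.$$

*Step 3: the hidden trajectory.* Let $g_{T+1}=\bot$. In the monotone case, put $g_l=\langle\{R_{D_l}g_{l+1}\}\rangle$. Backward induction gives $V(g_l)\le v_l\le V(b_l)$. Hence $\langle\{g_1,b_1\}\rangle$ and $\langle\{b_1\}\rangle$ have equal Values.

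In the $B$-bit case, put $g_l=\langle Y_l\cup\{R_{D_l}g_{l+1}\}\rangle$. If $V(g_{l+1})=V(b_{l+1})=v_{l+1}$, then $V^+(g_l)=V^+(b_l)=\theta_l$. By induction, $V(g_1)=V(b_1)$.

In both cases $\mathrm{opt}(g_1)=N$, because the $D_l$ cover $[N]$. The system has $O(MTd)=O(MN)$ states. $\blacksquare$

*Proof of (b).* Let $T$ be the largest power of two with $T^2s\le m$, and put $k=\lceil Ts/2\rceil\ge\frac14\sqrt{ms}$. The cells are $[T]\times[s]$. Take $N\le2^w<2N$, and make each $h(i)$ uniform on the cells. Let $\mathcal Z$ consist of the sets
$$(\{l\}\times U)\ \cup\ (\{l+1,\dots,T\}\times[s]),\qquad l\in[T],\ U\subseteq[s].$$
A node thus remembers used cells in one row only. The graph has at most $4N^2\cdot T2^s\cdot k+2\le4N^32^s+2$ Values.

Take a trajectory satisfying $\mathsf p_{\ge m}$. List $T^2s$ completed tasks in order of completion, and split the list into $T$ consecutive windows of length $Ts$. Say that cell $(l,u)$ is *hit* if a task in window $l$ is mapped to it. By pairwise independence and the Bonferroni inequality, each cell is hit with probability at least
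$$1-\binom{Ts}2\frac1{(Ts)^2}\ge\frac12 .$$
Some $h\in\mathcal H$ therefore has $k$ hit cells.

Choose a witnessing task for each of these cells, and order the cells as $z_1,\dots,z_k$ by the positions of those tasks in the list. Their rows are nondecreasing. Let $Z_c$ contain all cells in the row of $z_c$ and in later rows, except $z_1,\dots,z_{c-1}$. Let $Z_{k+1}=\emptyset$. These sets belong to $\mathcal Z$, and $\mathsf q_{Z_c}=\mathsf q$. Lem. 2(2) shows that the trajectory satisfies $\varphi$, and Lem. 2(3) finishes the proof. $\blacksquare$

### D. General Schemes and Policy

An update that is neither monotone nor of bounded precision can pass the identity of the decoys upstream. We can still defeat it by choosing new decoys at each stage.

**Theorem 3.** *Every Bellman scheme with $M$ Values has $\kappa_{\rm sh}(\Phi)\le5N^{2/3}L^{1/3}$, as witnessed by a system with at most $M+1$ actions. Hence, for fixed $\varepsilon>0$, a guarantee of $\varepsilon N$ tasks requires $M=2^{\Omega(N)}$.*

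*Proof.* We may assume $N>125L$. Put $d=\lceil N^{2/3}L^{1/3}\rceil$, $u=\lceil\sqrt{dL}\,\rceil$ and $T=\lceil N/d\rceil$. Then $u\le d\le N/2$. Fix $d$-sets $D_1,\dots,D_T$ covering $[N]$, and supersets $D_l'\supset D_l$ of size $d+u$. Apply one uniformly random permutation to all of them.

Let $g_T=b_T=R_{D_T}\bot$. For $l<T$, apply Lem. 1 to $(b_{l+1},D_{l+1},D'_l)$ to obtain $Y_l$, and set
$$b_l:=R_{D_l}\langle Y_l\rangle,\qquad g_l:=R_{D_l}\langle Y_l\cup\{g_{l+1}\}\rangle.$$
We have $\log(1+u/d)\ge u/d$. By (4), each stage raises the bound on $\mathrm{exc}(b_l,D_l)$ by at most $Ld/u+u\le3\sqrt{dL}$.

As in Thm. 1(a), some outcome has $V(g_1)=V(b_1)$. Moreover, $\mathrm{opt}(g_1)=N$ and
$$\mathrm{opt}(b_1)\le d+3(T-1)\sqrt{dL}\le d+3N\sqrt{L/d}\le5N^{2/3}L^{1/3}.\qquad\blacksquare$$

**Corollary 1.** *For large $N$ and $N^4\le M\le2^N$, the best guarantees with at most $M$ Values are as follows.*

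| Class of schemes | Task-specific constraints | Shared constraint |
|---|---|---|
| Undiscounted subgraphs | $\Theta(\log M)$ | $\Theta(\log M)$ |
| Monotone, or $O(\log M)$-bit | $\Theta\big(\log M\log\frac{2N}{\log M}\big)$ | $\Theta(\sqrt{N\log M})$ |
| Arbitrary | $\Theta\big(\log M\log\frac{2N}{\log M}\big)$ | $\Omega(\sqrt{N\log M})$ and $O(N^{2/3}\log^{1/3}M)$ |

*Proof.* The first row follows from Sec. V. In the stated range $L=\Theta(\log M)$, and both constructions fit within $M$ Values for some power of two $s=\Theta(\log M)$ with $s\le N$. Cell graphs are monotone. On terminating systems their Values are $\pm1$, so they can also be implemented as 1-bit schemes. Now apply Thms. 1–3. $\blacksquare$

Cell-graph formulas lie in the fragment for which So et al. construct optimal policies [3, Def. 3 and Thm. 8]. By Lem. 2(3), the resulting policy achieves robustness at least $V^*[\mathsf p](x)$ for $\mathsf p_{\ge k}$. When $\mathsf p$ is feasible, it stays safe and completes $k$ tasks.

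The impossibility bounds also transfer to policies. Call a policy *Value-guided* if it observes only the labels and Values within some fixed number $H$ of steps of the states it has visited. It may use memory and randomness.

**Corollary 2.** *For every scheme and every Value-guided policy, there is a terminating system and a state with $\mathrm{opt}=N$ from which the policy completes at most $\kappa(\Phi)+1$ tasks in expectation. The same holds with $\kappa_{\rm sh}$ in the shared-constraint case.*

*Proof.* Take $g$ and $b$ attaining the minimum in Def. 2. Give a blank initial state $N$ actions, each leading to its own path of $H$ blank states. One path, chosen uniformly at random, continues to $g$, and the others continue to $b$.

By (2), the initial observation does not depend on this choice. The policy therefore reaches $g$ with probability $1/N$. Some fixed choice gives the stated bound. $\blacksquare$

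## VII. Discussion and Limitations

*1. The Remaining Gap:* For a shared constraint and updates that are both non-monotone and of unbounded precision, we do not determine the exponent of $N$ between $1/2$ and $2/3$. The atomic Bellman equations of [1] are monotone, so the tight bound applies to them.

*2. Scope:* The bounds are worst-case, and the scheme is fixed before the system. They do not constrain a graph designed for one environment, or a planner that reads the whole transition graph. Targets in our examples may consist of many states. For monotone schemes two actions suffice (Appendix D), while the other impossibility proofs use up to $M+1$.

*3. Partial Feasibility:* Thm. 2(b) applies when only $m$ tasks are feasible. Thm. 1(b) uses feasibility of the whole specification.

*4. Practical Size:* We have not optimized constants or run experiments. The constructions concern exact undiscounted Values, and we do not analyze the error introduced by discounting or learning them.

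## VIII. Conclusion

No system-independent Bellman scheme with $2^{o(N)}$ Values guarantees a constant fraction of $N$ any-order tasks. With polynomially many Values, the optimal guarantee is of order $\log^2N$ for task-specific constraints. For a shared constraint and monotone or bounded-precision updates, it is of order $\sqrt{N\log N}$. Ordinary `Reach-Avoid` nodes attain both rates when tasks are merged into cells, while pruning the exact undiscounted graph attains neither.

## Appendix

### A. Decoys

The next lemma is a variant of Talagrand's one-sided inequality for two biased measures on the cube [16, Sec. 2.3]. We include a proof. It uses one outside fact: if the mean of a binomial variable is an integer, then it is also a median [17].

**Lemma 3.** *Let $1\le d<d'\le N$. Let $\mathcal F$ and $\mathcal F'$ be families of $d$-sets and $d'$-sets, with densities $\beta$ and $\beta'$. If $|A\setminus A'|\ge s$ for all $A\in\mathcal F$ and $A'\in\mathcal F'$, then $\beta\beta'\le4(d/d')^s$.*

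*Proof.* Put $p=d/N$, $p'=d'/N$ and $\lambda=p'/p$. Let the random sets $X$ and $X'$ contain each element independently with probabilities $p$ and $p'$. We claim that nonnegative functions $F,G$ on the subsets of any finite ground set satisfy
$$F(A)G(A')\le\lambda^{|A\setminus A'|}\ \text{ for all }A,A'\quad\Longrightarrow\quad\mathbb EF(X)\cdot\mathbb EG(X')\le1.\tag{6}$$

For a one-element ground set, index the values by $0$ and $1$, and let $u=F_1G_0$ and $v=F_0G_1$. The hypothesis gives $u\le\lambda$ and $v,\ F_0G_0,\ F_1G_1\le1$. Hence $uv\le1$, and
$$\mathbb EF\cdot\mathbb EG\le1+p(1-p')(u-1)+(1-p)p'(v-1).$$
If $u\le1$, the right side is at most $1$. Otherwise $v-1\le1/u-1\le-(u-1)/\lambda$, and the right side is at most $1+(u-1)p(p-p')\le1$.

For a larger ground set, fix whether the last element belongs to $A$ and to $A'$, and apply the inductive hypothesis to the other elements. In the case where it belongs to $A$ only, first divide $G$ by $\lambda$. This shows that the averages of $F$ and $G$ over the other elements satisfy the one-element hypothesis. The claim follows.

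Let $\mathcal U$ be the upward closure of $\mathcal F$, and $\mathcal D$ the downward closure of $\mathcal F'$. Every pair in $\mathcal U\times\mathcal D$ still has $|A\setminus A'|\ge s$. Applying (6) to $F=\lambda^s\mathbf 1_{\mathcal U}$ and $G=\mathbf 1_{\mathcal D}$ gives
$$\Pr[X\in\mathcal U]\,\Pr[X'\in\mathcal D]\le\lambda^{-s}.$$
We have $|X|\ge d$ with probability at least $1/2$. Given this event, a uniform $d$-subset of $X$ is a uniform $d$-subset of $[N]$. Thus $\Pr[X\in\mathcal U]\ge\beta/2$. Using supersets in the same way gives $\Pr[X'\in\mathcal D]\ge\beta'/2$. $\blacksquare$

*Proof of Lem. 1.* Put $\delta=1/(2MN)$ and $s=L/\log(d'/d)$. Let $\theta_j$ be the largest number with $\Pr[V_j(y)\ge\theta_j]\ge\delta$. Then $\Pr[V_j(y)>\theta_j]<\delta$.

Let $\mathcal F_j$ be the family of values that $A$ takes in outcomes with $V_j(y)\ge\theta_j$. Since $A$ is uniform, $\mathcal F_j$ has density at least $\delta$. Let $\mathcal F'_j$ consist of the $d'$-sets that omit at least $s$ elements of every member of $\mathcal F_j$. By Lem. 3, its density is at most $4\cdot2^{-L}/\delta\le\delta$.

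With probability greater than $1-2M\delta=1-1/N$, we have $V_j(y)\le\theta_j$ and $A'\notin\mathcal F_j'$ for every $j$. On this event, for each $j$ there is a possible value $(y_j,A_j)$ of the pair $(y,A)$ with
$$V_j(y_j)\ge\theta_j,\qquad|A_j\setminus A'|<s .$$
Take $Y=\{y_1,\dots,y_M\}$. Then $V(y)\le\max_jV(y_j)$, and (4) gives $\mathrm{exc}(y_j,A')\le c+s$. Outside this event take $Y=\{\bot\}$, which has zero excess. $\blacksquare$

### B. Cell Graphs

*Proof of Lem. 2.* For part 1, we show by induction on $c$ that whenever $\varphi^h_{Z,c}$ holds at time $t$, so does $\mathsf p_S$ for some $S\subseteq h^{-1}(Z)$ of size $c$. The case $c=0$ is immediate.

For $c\ge1$, the `Until` has a witness time $\tau\ge t$. At that time $\mathsf r_i\wedge\varphi^h_{Z',c-1}$ holds for some $i$ and $Z'$ with $h(i)\in Z$ and $Z'\subseteq Z\setminus\{h(i)\}$. By induction, $\mathsf p_{S'}$ holds at $\tau$ for some $S'\subseteq h^{-1}(Z')$ of size $c-1$. In particular, $i\notin S'$. On $[t,\tau]$, the formula $\mathsf q_Z$ enforces $\mathsf q$ and the constraints of all tasks in $S'\cup\{i\}$. Hence $\mathsf p_{S'\cup\{i\}}$ holds at $t$.

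For part 2, backward induction on $c$ shows that $\varphi^h_{Z_c,k+1-c}$ holds at every time up to $\tau_c$, with witness $\tau_c$. Take $c=1$ and time $0$.

For part 3, the formulas are negation-free and the predicates take finitely many values. A formula therefore has robustness at least $\lambda$ exactly when it is satisfied after $\lambda$ is subtracted from every predicate. The implications $\mathsf p_{\ge m}\Rightarrow\varphi\Rightarrow\mathsf p_{\ge k}$ hold for all predicates, and so for every such shift. This gives the inequalities for $\rho$. Maximizing over actions gives those for $V^*$. $\blacksquare$

### C. Subgraphs

*Proof of Prop. 1.* Let $c=\lfloor2\log M\rfloor+1$. Consider retained nodes $S'\subset S$ with $|S'|=c$ and $|S|=2c$. A random order of $[N]$ places all of $S\setminus S'$ before all of $S'$ with probability $\binom{2c}c^{-1}\le2^{-c}<M^{-2}$. Hence some order does so for no such pair.

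Let $y$ be a corridor that visits the $N$ targets one at a time in that order and ends at $\bot$. Suppose $\psi_S$ holds at $y$. Then a chain of retained nodes leads from $S$ to $\emptyset$, removing targets in the order in which they are visited. If $|S|\ge2c$, the members of this chain of sizes $2c$ and $c$ form an excluded pair. Thus $|S|\le2c-1\le4\log M+1$.

For each such $S$, let $y_S$ be the corridor that visits only $S$, in the same order. It also satisfies $\psi_S$. Let $Y$ be the set of these corridors. All Values are $\pm1$, so $V(y)\le\max_{y'\in Y}V(y')$. The states $\langle Y\cup\{y\}\rangle$ and $\langle Y\rangle$ witness the bound. $\blacksquare$

### D. Two Actions Suffice for Monotone Schemes

Let $\Phi$ be monotone, let $J$ be its blank update, and put $n=\lceil\log M\rceil$. The monotone scheme $J^n\circ\Phi$, with terminal vector $J^n(v_\bot)$, describes $\Phi$ on systems in which every state is preceded by $n$ blank states. Apply Thm. 1(a) or Thm. 2(a) to this scheme and insert the blank states. This gives $g$ and $b$ with equal Values under $\Phi$.

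In $g$, keep only the successful trajectory, and call the result $\hat g$. By monotonicity, $V(\hat g)\le V(g)$.

Each junction reachable from $b$ has at most $M$ outgoing paths, each starting with $n$ blank states. Merge these initial segments into a binary tree of the same depth, and call the result $\hat b$. A tree node $m$ steps above a leaf $y$ has Values at least $J^m(V(y))$. Backward induction therefore gives $V(\hat b)\ge V(b)$, while $\mathrm{opt}(\hat b)=\mathrm{opt}(b)$.

The states $\langle\{\hat g,\hat b\}\rangle$ and $\langle\{\hat b\}\rangle$ have equal Values, and they witness the same bound with two actions. $\blacksquare$
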